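# Frequentist Efficiency of Belief Propagation in Sparse Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a block model to a network requires a sum over exponentially many labelings. A standard remedy runs expectation maximization (EM) with loopy belief propagation (BP) in the E-step. On graphs of bounded average degree, the claim that this procedure learns the parameters optimally has rested on the cavity method. We prove it for any fixed number of classes and any sufficiently large constant average degree. Specifically, we show that (1) BP-EM converges in $O(\log n)$ linear-time sweeps from a spectral start; (2) the errors of all $n$ BP marginals add up to $O_P(1)$, and the Bethe score is within $O_P(1)$ of the exact score; and (3) the output is within $O_P(1/n)$ of the global maximum likelihood estimate, and is asymptotically normal and efficient. As applications, we obtain an efficient polynomial-time estimator and a Bernstein–von Mises theorem for the Bethe posterior.

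Keywords: belief propagation, Bethe approximation, stochastic block model, efficiency, Bernstein–von Mises

## 1 Introduction

Latent variable models explain a network through hidden attributes of its vertices. The basic example is the stochastic block model. Vertices $1,\dots,n$ receive independent labels $Z_i\in\{1,\dots,k\}$ with law $\pi$. Given the labels, each pair is joined independently with probability $dB_{Z_iZ_j}/n$, where $B$ is symmetric. We observe the graph $G$ and estimate $\theta=(\pi,B)$. The scale $d$ is fixed as $n$ grows, so a positive fraction of the labels cannot be recovered.

The likelihood $p_\theta(G)=\sum_z p_\theta(G,z)$ has $k^n$ terms. Let $N_a(z)$ count the vertices labeled $a$, and let $E_{ab}(z)$ count the ordered adjacent pairs labeled $(a,b)$. Up to a bounded error, $\log p_\theta(G,z)$ equals

$$Q(\theta;N,E)=\sum_a N_a\log\pi_a+\frac12\sum_{a,b}\Big[E_{ab}\log\frac{dB_{ab}}n-N_aN_b\frac{dB_{ab}}n\Big].$$

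Decelle et al. (2011) estimate these counts by BP. The state of their algorithm consists of $\theta$, class proportions $q$, and a message $u_{i\to j}\in\mathbb R^k$ for each ordered adjacent pair. Messages are defined up to additive constants. With logarithms taken entrywise, put

$$x(\theta,q)=(h,\eta)=(\log\pi-dBq,\ \log B).$$

A *sweep* forms the fields $H_i=h+\sum_{l\sim i}u_{l\to i}$ and $H_{i\to j}=H_i-u_{j\to i}$. It then computes beliefs and new messages,

$$m_i(a)\propto e^{H_i(a)},\qquad m_{ij}(a,b)\propto e^{H_{i\to j}(a)+\eta_{ab}+H_{j\to i}(b)},\qquad u^+_{i\to j}(a)=\log\sum_b e^{\eta_{ab}+H_{i\to j}(b)}.\tag{1}$$

Finally it sets $\hat N=\sum_i m_i$, $\hat E=\sum_{(i,j):i\sim j}m_{ij}$ and $q^+=\hat N/n$.

A sweep may end with an *M-step*, which replaces $\theta$ by the maximizer of $Q(\cdot\,;\hat N,\hat E)$. In the unrestricted model this is $\pi=\hat N/n$ and $dB_{ab}=n\hat E_{ab}/(\hat N_a\hat N_b)$. We call the procedure *BP-EM*. Only the product $dB$ affects it, so $d$ need not be known.

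Decelle et al. argued by the cavity method that the beliefs are asymptotically exact, so that BP-EM can stand in for maximum likelihood. Does BP-EM converge, and does it estimate $\theta$ as well as maximum likelihood does? To our knowledge this has been open at every bounded degree. We answer both questions affirmatively when $d$ exceeds a constant.

### 1.1 Main ideas

**The accuracy we need.** An error of $o(1)$ per vertex permits an error of $o(n)$ in the score. The score itself fluctuates on the scale $\sqrt n$. Efficiency therefore requires a much finer comparison between BP and the posterior.

**Two stand-ins for the likelihood.** The *Bethe log likelihood* $M_n(\theta)$ is the variational objective of BP, evaluated at its fixed point. The *local likelihood* $L(\theta)$ sums only over labelings near the true one. We compare both $M_n(\theta)$ and $\log p_\theta(G)$ with $\log L(\theta)$.

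**Small clusters.** Posterior draws differ from the truth on small connected clusters. On each cluster, several draws can be permuted without changing their joint edge weight. This symmetry controls both things that BP neglects: cycles, and fluctuations of the interaction through non-edges.

The results are as follows.

- Theorem 1 shows that BP and BP-EM converge geometrically on the whole graph.
- Lemmas 2 and 3 describe the local likelihood.
- Theorem 4 shows that the total error of BP is bounded in probability.
- Theorem 5 shows that BP-EM matches maximum likelihood to order $1/n$ and is efficient.

**Related work.** Two lines of work are relevant. The first concerns parameter estimation. Bickel et al. (2013) proved that maximum likelihood and its mean-field approximation are efficient when the degree grows faster than $\log n$. Wang and Blei (2019) derived a variational Bernstein–von Mises theorem in that regime. Tang et al. (2022) studied efficient spectral estimators on much denser graphs. At bounded degree there are estimators based on subgraph counts (Bickel et al., 2011; Mossel et al., 2015), which have not been shown to be efficient.

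The second line concerns labels. Mossel et al. (2016), Chin and Sly (2021), and Yu and Polyanskiy (2022) established optimal label recovery by BP on tree-like neighborhoods. For two symmetric classes this work reaches the Kesten–Stigum threshold, which we do not. Its guarantees have accuracy $o(1)$ per vertex, whereas ours have accuracy $O_P(1/n)$. Coja-Oghlan et al. (2018) verified the cavity free energy of disassortative models up to $o(n)$. Liu et al. (2026) analyzed label recovery by variational EM at diverging degree.

We borrow several techniques. Cores of planted instances go back to Alon and Kahale (1997), and Feige et al. (2013) used them for warning propagation. Contraction of log messages is as in Mooij and Kappen (2007). Swapping draws on a cluster is the device of van den Berg (1993). Helmuth et al. (2023) used small clusters to obtain bounded cycle corrections for the random cluster model on regular graphs. Our treatment of distant labelings follows Bickel and Chen (2009) and Choi et al. (2012).

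**This paper.** Section 2 constructs the Bethe log likelihood. Section 3 contains the main results, Section 4 applies them, and Section 5 discusses their limits. Complete proofs are in the appendix.

## 2 The Bethe log likelihood

Let $k\ge2$. The data come from $\theta_0=(\pi^0,B^0)$, and we fit a model $\Theta\ni\theta_0$.

**Assumption 1.** The following conditions hold throughout.

1. (Separation) The entries of $\pi^0$ and $B^0$ are positive, and the rows of $B^0$ are distinct.
2. (Model) Either $\Theta$ contains all parameters and no nontrivial relabeling of the classes fixes $\theta_0$, or $\Theta$ is the planted partition model.
3. (Degree) $d$ is fixed and at least a sufficiently large constant $d_0(\theta_0)$.

In the planted partition model, $\pi$ is uniform and $B$ takes one value on the diagonal and another off it. Its M-step pools the numerators and denominators above over each of these two groups of entries.

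We write "w.h.p." for "with probability tending to one." The letter $K$ denotes large constants that depend only on $\theta_0$. Constants in $O(\cdot)$ may also depend on $d$. Appendix A fixes small constants $r,\varepsilon$ that depend only on $\theta_0$. Define

$$U=\{\theta:|\theta-\theta_0|_\infty\le r\},\qquad \mathcal N=\{z:\#\{i:z_i\ne Z_i\}\le\varepsilon n\},$$

where $U$ is taken in the unrestricted model.

A *warm start* is any $\hat z\in\mathcal N$, which may depend on $G$. It initializes $q=N(\hat z)/n$ and $u_{i\to j}=\eta_{\cdot\hat z_i}$. BP-EM gets its first $\theta$ from an M-step on the counts of $\hat z$. The algorithm is equivariant under relabeling, so the names of the classes in $\hat z$ do not matter.

**Theorem 1 (Convergence).** *There is $\gamma_0<1$, depending only on $\theta_0$, such that w.h.p. the following hold for all warm starts.*

1. *For every fixed $\theta\in U$, BP converges to beliefs $m^\theta$ that do not depend on the start.*
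2. *There is $\hat\theta^{\rm BP}\in U\cap\Theta$, depending neither on the start nor on the schedule of M-steps, with the following property. Once $s\ge1$ M-steps have followed the first $\lceil\log_2n\rceil$ sweeps, the current parameter is within $K\gamma_0^s$ of $\hat\theta^{\rm BP}$.*

*Proof sketch.* Outside a small exceptional set, the number of wrong vertices halves in each sweep. After that, the iteration contracts in a norm weighted by non-backtracking walks. See Appendix B. ∎

With an M-step in every sweep, accuracy $n^{-2}$ thus costs $O(n\log n)$ arithmetic operations.

Writing $\mathsf H$ for entropy, define the Bethe log likelihood

$$M_n(\theta)=Q(\theta;\hat N^\theta,\hat E^\theta)+\sum_{\text{edges }ij}\mathsf H(m^\theta_{ij})-\sum_i(\deg i-1)\mathsf H(m_i^\theta).$$

BP fixed points are stationary points of the Bethe functional over locally consistent beliefs (Yedidia et al., 2005). This applies here because the quadratic term of $Q$ has gradient $-dBq$ in $\hat N$. Appendix B also shows that $m^\theta$ is Lipschitz in $\theta$. The chain rule therefore gives

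$$\nabla M_n(\theta)=\nabla Q(\theta;\hat N^\theta,\hat E^\theta),\tag{2}$$

where $\nabla Q$ always differentiates in the first argument.

## 3 Frequentist efficiency of belief propagation

### 3.1 The local likelihood

Let $L(\theta)=\sum_{z\in\mathcal N}p_\theta(G,z)$ and $\ell=\log L$. Let $\mu_\theta$ be the posterior of the labels restricted to $\mathcal N$, and let $\bar N$ be the mean of $N$ under $\mu_\theta$.

Non-edges couple every pair of vertices. To remove this coupling gradually, put $J=-n\log(1-dB/n)$ and

$$\bar x=(\bar h,\bar\eta)=\Big(\log\pi-\frac{J\bar N}n+\frac{\operatorname{diag}J}{2n},\ \log B+\frac Jn\Big)=x(\theta,\bar N/n)+O(1/n).\tag{3}$$

For $0\le s\le1$ and $z\in\mathcal N$, define

$$\nu_s(z)\propto\exp\Big\{\sum_i\bar h_{z_i}+\sum_{\text{edges }ij}\bar\eta_{z_iz_j}-\frac s{2n}(N-\bar N)^\top J(N-\bar N)\Big\}.$$

Expanding the square shows that $\nu_1=\mu_\theta$. Write $\langle\cdot\rangle_s$ for expectation under $\nu_s$. Let $T(z)=(N(z),E(z),\sum_i\phi_i(z_i))$, for arbitrary functions with $|\phi_i|\le1$.

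**Lemma 2.** *W.h.p., uniformly in $\theta\in U$, $s$ and $\phi$, the centered vector $\tilde T=T-\langle T\rangle_s$ satisfies*

$$\langle|\tilde T|^2\rangle_s\le Ke^{-d/K}n,\qquad\langle|\tilde T|^6\rangle_s=O(n^3),\qquad\langle\tilde T^{\otimes3}\rangle_s=O(n).$$

*Proof sketch.* We permute three draws on each cluster. This represents their differences as a weakly tilted sum of independent vectors. See Appendix C. ∎

**Lemma 3.** *We have $\nabla\ell(\theta_0)=O_P(\sqrt n)$, and w.h.p. the following hold.*

1. *On $U$, $\nabla^2\ell\preceq-(n/K)\,\mathrm{Id}$, and the first three derivatives of $\ell$ are $O(n)$.*
2. *On $U\cap\Theta$, $0\le p_\theta(G)-c_\Theta L(\theta)\le e^{-n/K}L(\theta_0)$. Here $c_\Theta=1$ in the unrestricted model and $c_\Theta=k!$ in the planted partition model.*
3. *If no relabeling of $\theta$ lies in $U$, then $p_\theta(G)\le e^{-n/K}L(\theta_0)$.*

*Proof sketch.* Lemma 2 controls the derivatives, and a Hellinger bound removes distant labelings. See Appendix D. ∎

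### 3.2 The error of the Bethe approximation

The *aligned posterior* is the law of a draw from $p_\theta(z\mid G)$ after it is relabeled to be closest to $Z$. Let $p_i^\theta$ be its marginal at vertex $i$.

**Theorem 4 (Bounded total error).** *There is a fixed neighborhood $U_0$ of $\theta_0$ in $\Theta$ such that, with gradients taken along $\Theta$,*

$$\sup_{\theta\in U_0}\sum_{i=1}^n\|m_i^\theta-p_i^\theta\|_{\rm TV}=O_P(1),\qquad\sup_{\theta\in U_0}|\nabla M_n(\theta)-\nabla\log p_\theta(G)|=O_P(1).$$

*Proof sketch.* By Lemma 2, moving from $\nu_1$ to $\nu_0$ changes the mean of $T$ by $O(1)$. Under $\nu_0$, errors arise only from clusters that are very large or close to a short cycle. These have bounded total weight. See Appendix E. ∎

### 3.3 The BP-EM estimate

Let $\hat\theta^{\rm ML}$ be any global maximizer of $p_\theta(G)$ over $\Theta$, relabeled to be closest to $\theta_0$. We use affine coordinates on $\Theta$.

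**Theorem 5 (Efficiency of BP-EM).**

1. $\hat\theta^{\rm BP}-\hat\theta^{\rm ML}=O_P(1/n)$.
2. *There are a nonrandom positive definite matrix $I$ and random vectors $\Delta_n\Rightarrow\mathrm N(0,I)$ such that, uniformly over bounded $v$,*
$$\log\frac{p_{\theta_0+v/\sqrt n}(G)}{p_{\theta_0}(G)}=v^\top\Delta_n-\tfrac12v^\top Iv+o_P(1).$$
3. $\sqrt n(\hat\theta^{\rm BP}-\theta_0)=I^{-1}\Delta_n+o_P(1)\Rightarrow\mathrm N(0,I^{-1})$.

*Proof sketch.* The Bethe score vanishes at $\hat\theta^{\rm BP}$, so the exact score there is $O_P(1)$. The curvature has order $n$. See Appendix F. ∎

Parts 2 and 3 say that BP-EM is regular and attains the Hájek–Le Cam bound for the observed graph. No regular estimator has a smaller asymptotic covariance, whatever its running time.

## 4 Applications

### 4.1 Efficient estimation in polynomial time

A standard spectral method (compare Gao et al., 2018) supplies the warm start. Let $\bar d$ be the average degree. Delete all edges at vertices of degree above $\bar d^{3/2}$. Take a best rank-$k$ approximation of the remaining adjacency matrix $A'$, and cluster its rows with a constant-factor approximation to $k$-means.

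**Corollary 6.** *This method, followed by $O(\log n)$ sweeps with M-steps, is a polynomial-time estimator that satisfies Theorem 5 up to relabeling.*

*Proof.* Let $d_*=d\max B^0$. Le et al. (2017) show the following w.h.p. Deleting the edges at any $10n/d_*$ or fewer vertices leaves a matrix within $K(\sqrt{d_*}+\sqrt{d'})$ of the expected adjacency matrix in operator norm, where $d'$ is the largest remaining degree.

By (10) below, the trimmed vertices lie in a set of size $Ke^{-d/K}n$, so this result applies given $Z$. Hence $\|A'-P\|\le Kd^{3/4}$, where $P=(dB^0_{Z_iZ_j}/n)$ has rank at most $k$. The rank-$k$ approximation, and then the matrix of cluster centers, are within squared Frobenius distance $Kd^{3/2}$ of $P$.

Distinct rows of $P$ are at squared distance at least $d^2/(Kn)$. So all but $Kn/\sqrt d\le\varepsilon n$ vertices have a center closer to their own row of $P$ than to any other row. These vertices are clustered correctly. ∎

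### 4.2 The Bethe posterior

Wang and Blei (2019) form a posterior by exponentiating a profiled mean-field objective. We apply that construction to $M_n$. Take a compactly supported prior density $p(\theta)$ on $\Theta$ that is invariant under relabeling, and continuous and positive at $\theta_0$. The *Bethe posterior* has density proportional to $p(\theta)e^{M_n(\theta)}$ on the ball of radius $n^{-1/3}$ around $\hat\theta^{\rm BP}$.

**Corollary 7.** *The Bethe posterior is within $O_P(n^{-1/2})$ in total variation of the exact posterior of the relabeling of $\theta$ closest to $\theta_0$. Both are within $o_P(1)$ of $\mathrm N(\hat\theta^{\rm BP},I^{-1}/n)$.*

The proof is in Appendix F. In particular, the Bethe posterior has the correct asymptotic spread.

## 5 Discussion

Above a constant degree, BP loses no first-order information about the parameters, although a positive fraction of the labels remains uncertain.

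The constant $d_0$ is not sharp. Our proof needs small error clusters, and it does not reach the Kesten–Stigum threshold. Efficiency down to that threshold remains open, as does convergence from a random start. We have also assumed that $k$ is known.

# Appendix

## A The structure of the graph

We choose small constants in the order $\rho,\alpha,r,t,\beta,\varepsilon$, each in terms of $\theta_0$ and the earlier ones. We then take $d$ large, and finally $n$ large. Components of a vertex set refer to its induced subgraph.

### A.1 Margins

Let $n_{ib}$ count the neighbors of $i$ in true class $b$, and put $\xi_i=\sum_b|n_{ib}-d\pi^0_bB^0_{Z_ib}|$. Let $e(A)$ count the edges inside $A$, and let $e(A,A')$ count the edges between two disjoint sets. Define

$$\operatorname{def}(A)=\sum_{i\in A}\xi_i+e(A),\qquad\|A\|=\sum_{i\in A}(1+\deg i)\le Kd|A|+\operatorname{def}(A).\tag{4}$$

Write $\operatorname{osc}$ for the largest entry minus the smallest, and put $K_0=\operatorname{osc}(\log B^0)+1$. We use three terms.

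- A pair $x=(h,\eta)$ is *admissible* if $\eta$ is symmetric, $|h+dB^0\pi^0|_\infty\le\rho d$ and $|\eta-\log B^0|_\infty\le\rho/4$.
- A vector $u_l$ sent by vertex $l$ is *bounded* if $\operatorname{osc}(u_l)\le K_0$.
- It is *correct* if $\operatorname{osc}(u_l-\log B^0_{\cdot Z_l})\le\rho$.

Because the rows of $B^0$ are distinct,

$$g=\min_{a\ne a'}\sum_b\pi_b^0\Big[B^0_{ab}\log\frac{B^0_{ab}}{B^0_{a'b}}-B^0_{ab}+B^0_{a'b}\Big]>0.$$

Let $H=h+\sum_{l\sim i}u_l$, where $h$ is admissible, all $u_l$ are bounded, and all but $p$ of them are correct. Replace $h$ by $-dB^0\pi^0$, each $u_l$ by $\log B^0_{\cdot Z_l}$, and $n_{ib}$ by $d\pi_b^0B^0_{Z_ib}$. For $a\ne Z_i$, the result has $H(Z_i)-H(a)\ge gd$, and the replacements change this difference by at most $K(\rho d+\xi_i+p)$. So for small $\rho$, the original field satisfies

$$H(Z_i)-H(a)\ge gd/2-K_1(\xi_i+p),\qquad a\ne Z_i,\tag{5}$$

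with $K_1\ge1$. Set $\alpha=g/(64K_1)$.

Choose $r$ so that $x(\theta,q)$ is admissible, even with $\rho/2$ in place of $\rho$, whenever $\theta\in U$ and $|q-\pi^0|_\infty\le r$. In the unrestricted model, also require the relabelings of $U$ to be disjoint.

### A.2 First-moment bounds

Condition on $Z$ with $|N(Z)/n-\pi^0|_\infty\le n^{-1/3}$. Call $A$ *small* if $|A|\le tn$. For small $A$ and any set $F$ of vertex pairs, we claim that

$$\mathbb E\big[e^{t\operatorname{def}(A)}1\{F\subset G\}\big]\le(Kd/n)^{|F|}\exp\{(k+K_2t^2d)|A|\}.$$

To see this, bound the exponential by a sum over the $2^{k|A|}$ choices of sign in the $\xi_i$. For each choice, the exponent is affine in the independent edge indicators, with coefficients at most $3t$ in absolute value. Its mean is at most $(Kt^2d+o(1))|A|$. Each of the at most $n|A|$ pairs meeting $A$ adds at most $Kt^2d/n$ to the centered log moment generating function. Requiring an edge multiplies the expectation by its tilted probability, which is at most $Kd/n$. This proves the claim.

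Put $\beta=3K_2t^2$, $\delta=e^{-\beta d/4}$, and

$$w(A)=\min\{1,e^{\operatorname{def}(A)-\alpha d|A|}\},\qquad W(A)=e^{t\operatorname{def}(A)-\beta d|A|}.$$

For small $t$, large $d$ and small $A$,

$$(3k)^{|A|}e^{\beta\|A\|}w(A)\le W(A),\qquad\mathbb E\big[W(A)1\{F\subset G\}\big]\le(Kd/n)^{|F|}e^{-\beta d|A|/2}.\tag{6}$$

The first inequality uses $w(A)\le\exp\{\frac t2(\operatorname{def}(A)-\alpha d|A|)\}$, the bound (4), and the fact that $\beta/t\to0$ as $t\to0$.

Let $R=\lceil\log n/\sqrt d\,\rceil$. Call a small connected set $C$ *exposed* if $|C|\ge R$, or if $C$ lies in a connected subgraph that has a cycle and at most $6|C|$ vertices.

**Lemma 8.** *We have $\Xi:=\sum_{C\text{ exposed}}W(C)=O_P(1)$. W.h.p.,*

$$\sum_{C\text{ small, connected}}W(C)\le n^2,\qquad\sum_{A\text{ small}}W(A)\,n^{-\operatorname{comp}(A)/2}\le e^{2\delta\sqrt n},\tag{7}$$

*where $\operatorname{comp}$ counts components. W.h.p., every ball of radius $R$ has at most one cycle and at most $\varepsilon n$ vertices.*

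*Proof.* By (6), the trees on $m$ vertices have total expected weight at most

$$\binom nm m^{m-2}(Kd/n)^{m-1}e^{-\beta dm/2}\le n(\delta/2)^m.$$

Summing over spanning trees and spanning forests bounds the two expectations in (7) by $n\delta$ and $e^{\delta\sqrt n}$. Markov's inequality gives (7).

Sets with $|C|\ge R$ contribute at most $n\delta^R\le1$ to $\mathbb E\,\Xi$. For the other exposed sets, choose a connected unicyclic graph on $m$ vertices and a subset $C$ with $|C|\ge m/6$. They contribute at most

$$\sum_m\binom nm m^m2^m(Kd/n)^me^{-\beta dm/12}\le1.$$

A ball with two cycles contains a connected graph with $m\le4R+1$ vertices and $m+1$ edges. The expected number of these is at most $(Kd)^{4R+2}/n\to0$.

Finally, (4) and (7) give $\|C\|\le K(d|C|+\log n)$ for small connected $C$. By induction on the radius, balls of radius $R$ have at most $(Kd)^R\log n\le\varepsilon n$ vertices. ∎

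From now on we work on this event. We also require $E_{ab}(Z)/n=d\pi^0_a\pi^0_bB^0_{ab}+o(1)$, which holds w.h.p.

### A.3 Thin sets

Fix $(G,Z)$. A random small set $D$ is *thin* if, for every $A$,

$$\mathbb P(A\text{ is a union of components of }D)\le(3k)^{|A|}w(A).$$

**Lemma 9.** *With probability $1-O(n^{-10})$, uniformly over thin sets $D$, the components $C$ of $D$ satisfy*

$$\max_C\|C\|\le\log^2n,\qquad\sum_C\|C\|^3\le K\delta n.\tag{8}$$

*Proof.* By (6) and (7), the first bound fails with probability at most $n^2e^{-\beta\log^2n}$.

Put $\varphi(C)=\beta^3\|C\|^3\,1\{\|C\|\le\log^2n\}/(12\sqrt n)$. Then $e^{\varphi(C)}-1\le2\varphi(C)\le n^{-1/2}e^{\beta\|C\|}$. Expand $\prod_C(1+(e^{\varphi(C)}-1))$ over unions of components. By (6) and (7), $\mathbb E\exp\sum_C\varphi(C)\le e^{2\delta\sqrt n}$. Hence $\sum_C\varphi(C)\le3\delta\sqrt n$, except with probability $e^{-\delta\sqrt n}$. ∎

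### A.4 The core

Let $Y$ maximize $\operatorname{def}(A)-2\alpha d|A|$ over small sets. Call its complement the *core*. The objective is additive over components, so

$$\operatorname{def}(A)\ge2\alpha d|A|\quad\text{for every union }A\text{ of components of }Y.\tag{9}$$

Thus $w(A)=1$ for these sets. The deterministic set $Y$ is therefore thin, and $\|Y\|\le K\delta n$. Comparing $Y$ with $Y\cup A$ gives

$$\operatorname{def}(A)+e(A,Y)\le2\alpha d|A|\quad\text{for }A\text{ in the core with }|A|\le tn/2.\tag{10}$$

In particular, core vertices have degree at most $Kd$.

Maximality also gives $\operatorname{def}(A)\le2\alpha d|A|+\operatorname{def}(Y)$ for every small $A$. Hence $\|A\|\le K\varepsilon dn$ whenever $|A|\le2\varepsilon n$. Suppose that, away from such a set, all vertex and edge beliefs give the true labels mass at least $1-\varepsilon$. Then

$$|\hat N/n-\pi^0|_\infty+\max_{a,b}|\hat E_{ab}/(nd)-\pi_a^0\pi_b^0B^0_{ab}|\le K\varepsilon.\tag{11}$$

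The same holds for the counts of every $z\in\mathcal N$. Choose $\varepsilon\le t/4$ small enough that (11) keeps $q^+$ within $r$ of $\pi^0$ and the M-step inside $U$. On this range the M-step is $K$-Lipschitz in the normalized counts.

## B Proof of Theorem 1

Let $\mathcal U$ be the set of bounded message families in which every core vertex sends correct messages. Let $\mathcal X=\mathcal U\times\{q:|q-\pi^0|_\infty\le r\}\times U$.

**Step 1: the state enters $\mathcal X$.** Let $A_0$ be the set of core vertices mislabeled by $\hat z$. Let $A_{s+1}$ be the set of core vertices with more than $13\alpha d$ neighbors in $A_s$.

We claim that $|A_{s+1}|\le|A_s|/2$. Otherwise, take $A'\subset A_{s+1}$ of size $\lceil|A_s|/2\rceil$. Then

$$e(A'\cup A_s)\ge\tfrac{13}2\alpha d|A'|>2\alpha d|A'\cup A_s|,$$

which contradicts (10).

Suppose that $x$ is admissible and that only vertices of $Y\cup A_s$ send incorrect messages. By (10), a core vertex outside $A_{s+1}$ has $\xi_i+p\le15\alpha d+1$. Here an omitted message counts as an incorrect zero vector. By (5), all its fields favor $Z_i$ by at least $gd/4$, so its new messages are correct. New messages are always bounded. Moreover, (11) keeps $q$ and $\theta$ in range.

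By induction, the state lies in $\mathcal X$ after $\lceil\log_2n\rceil$ sweeps and stays there. The same argument shows that (1) preserves $\mathcal U$ for every admissible $x$.

**Step 2: one update.** Put $\omega_i=1$ on $Y$ and $\omega_i=e^{-\alpha d}$ on the core. Let $\kappa=1-e^{-2K_0}$ and $\gamma=\sqrt\kappa$.

The derivative of $u^+_{i\to j}(a)$ in $H_{i\to j}$ is the probability vector $P_a(b)\propto e^{\eta_{ab}+H_{i\to j}(b)}$. So the Lipschitz constant in $\operatorname{osc}$ is at most $\max_{a,a'}\|P_a-P_{a'}\|_{\rm TV}\le\kappa$. At a core vertex the margin persists along line segments, and the bound improves to $Ke^{-gd/4}\le\kappa\omega_i$.

Take $u,\tilde u\in\mathcal U$ and admissible $x,\tilde x$. Put $\zeta_e=\operatorname{osc}(u_e-\tilde u_e)$ and $y=|h-\tilde h|_\infty+|\eta-\tilde\eta|_\infty$. Then

$$\zeta^+_{i\to j}\le\kappa\omega_i\sum_{l\sim i,\,l\ne j}\zeta_{l\to i}+2y.\tag{12}$$

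Likewise, a belief is $K\omega_i$-Lipschitz in a field at $i$, and $m_{ij}$ is $K(\omega_i+\omega_j)$-Lipschitz in $\eta$. Summing over all vertex and edge beliefs,

$$\|m-\tilde m\|_1\le K\sum_i\omega_i(1+\deg i)\Big(y+\sum_{l\sim i}\zeta_{l\to i}\Big).\tag{13}$$

**Step 3: a sum over walks.** For a non-backtracking walk $p=(v_0,\dots,v_s)$ with $s\ge0$, put $\omega(p)=(1+\deg v_s)\prod_{j=0}^s\omega_{v_j}$. We claim that

$$\sum_p\gamma^s(1+\deg v_0)\,\omega(p)\le K\delta n.\tag{14}$$

Let $D$ contain each vertex $i$ independently with probability $\omega_i$. If $A$ can be a union of components of $D$, then $A\cap Y$ is a union of components of $Y$. By (9), the probability of this event is at most $e^{-\alpha d|A\setminus Y|}\le w(A)$. Also, $D$ is small except with exponentially small probability. Replacing $D$ by $\emptyset$ on that exception gives a thin set, so $D$ satisfies (8) with probability $1-O(n^{-10})$.

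We have $\prod_j\omega_{v_j}\le\mathbb P(p\subset D)$. Balls of radius $R$ have at most one cycle, so at most two non-backtracking walks of a given length $s\le R$ join two given vertices. Hence, for each $s\le R$ and each $v$,

$$\sum_{p\text{ of length }s}(1+\deg v_0)\,\omega(p)\le2\,\mathbb E\sum_C\|C\|^2\le K\delta n,\qquad\sum_{p\text{ of length }s\text{ from }v}\omega(p)\le3\log^2n.$$

Cut a longer walk into blocks of $R+1$ vertices. The degree factor at the end of each block accounts for the choice of the next vertex. So the left side of (14) is at most $K\delta n\sum_s\gamma^s(3\log^2n)^{s/(R+1)}$. Since $(3\log^2n)^{1/(R+1)}\to1$, the claim follows.

**Step 4: contraction.** Let $\lambda_{l\to i}$ be the sum of $\gamma^s\omega(p)$ over non-backtracking walks that start at $i$ and do not step first to $l$. Then

$$\lambda_{l\to i}=\omega_i(1+\deg i)+\gamma\omega_i\sum_{j\sim i,\,j\ne l}\lambda_{i\to j},\qquad\sum_e\lambda_e\le K\delta n.$$

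Put $V=n^{-1}\sum_e\lambda_e\zeta_e$. Since $\kappa/\gamma=\gamma$, the bounds (12)–(14) give

$$V^+\le\gamma V+K\delta y,\qquad\|m-\tilde m\|_1\le Kn(V+\delta y).\tag{15}$$

So each admissible $x$ has a unique fixed point $u(x)\in\mathcal U$. Its beliefs satisfy

$$\|m(x)-m(\tilde x)\|_1\le K\delta n\,y.\tag{16}$$

For two states in $\mathcal X$, we have $y\le Kd(|q-\tilde q|+|\theta-\tilde\theta|)$. After a sweep with an M-step, both $|q-\tilde q|$ and $|\theta-\tilde\theta|$ are at most $K_3(V+\delta y)$. Give $\mathcal X$ the metric $\max\{2K_3V,|q-\tilde q|,|\theta-\tilde\theta|\}$. It is complete and has diameter at most $K$. Such a sweep contracts it by the factor

$$\max(\gamma,\tfrac12)+Kd\delta\le\gamma_0<1.$$

The unique fixed point defines $\hat\theta^{\rm BP}$.

A sweep without an M-step is non-expansive and preserves this fixed point, which proves part 2. At fixed $\theta$, such a sweep is a contraction that depends on $\theta$ in a Lipschitz way. This proves part 1 and shows that $m^\theta$ is Lipschitz. ∎

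## C Proof of Lemma 2

We need one more family of measures. Let $\Lambda$ be a ball of radius at most $R$ that induces a tree. On labelings equal to $Z$ outside $\Lambda$, define

$$\nu^\Lambda(z)\propto\exp\Big\{\sum_{i\in\Lambda}\Big[\bar h_{z_i}+\sum_{l\sim i,\,l\notin\Lambda}u_{l\to i}(z_i)\Big]+\sum_{\text{edges }ij\subset\Lambda}\bar\eta_{z_iz_j}\Big\},\qquad u=u(\bar x).$$

BP is exact on trees, so the vertex and edge marginals of $\nu^\Lambda$ inside $\Lambda$ are the beliefs $m(\bar x)$.

**Lemma 10.** *Take at most three draws, each from some $\nu_s$ or $\nu^\Lambda$. Let $D$ consist of $Y$ and all vertices at which some draw differs from $Z$. Then $D$ is thin.*

*Proof.* The set is small because $|D|\le|Y|+3\varepsilon n$. Suppose that a nonempty $A$ is a union of its components. Then the outer boundary of $A$ avoids $Y$, and all draws equal $Z$ there.

If $|A\cap Y|\ge|A|/2$, then (9) gives $w(A)=1$, and there is nothing to prove. Otherwise some draw has at least $|A|/6$ errors in $A$. Fix that draw and its values on $A$, in at most $3k^{|A|}$ ways.

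Correct these errors one at a time, which keeps the labeling in the support. At vertex $i$, the log weight as a function of the label is a field of the form in (5). Under $\nu_s$, its external part is

$$\log\pi-J\big((1-s)\bar N+sN\big)/n+O(1/n),$$

which is admissible. Under either type of measure, incorrect inputs come only from neighbors in $A$.

By (5), the corrections raise the log weight by at least $gd|A|/12-2K_1\operatorname{def}(A)$. The correction map is injective. So each choice has probability at most

$$\min\{1,e^{2K_1\operatorname{def}(A)-gd|A|/12}\}\le w(A).\qquad∎$$

Now take independent draws $z^1,z^2,z^3$ from $\nu_s$. The failure of (8) contributes $O(n^{-4})$ to moments of $T$ of order at most six, so we may restrict to (8). Then $|D|\le\varepsilon n/2$.

Permute the three draws separately on each component of $D$. This preserves $D$ and keeps all three in $\mathcal N$. No edges join different components, so $T(z)-T(Z)$ is a sum of contributions from components. In particular, the permutations preserve the average $T^\bullet$ of $T^j=T(z^j)$.

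Put $X=n^{-1/2}(T^j-T^\bullet)_{j=1}^3$. Under independent uniform permutations, $X=\sum_CX_C$ is a sum of independent centered vectors with $|X_C|\le K\|C\|/\sqrt n$.

The linear terms in the joint log weight are constant on an orbit. So the conditional law of the triple, given its orbit, is the uniform law tilted by $e^{\Psi(X)}$, where

$$\Psi(X)=-\frac s{2n}\sum_j(N^j-N^\bullet)^\top J(N^j-N^\bullet),\qquad|\Psi(X)|\le K_4d|X|^2.$$

Let $\mathbb E_*$ denote the untilted expectation. Hoeffding's inequality and (8) give $\mathbb E_*e^{|X|^2/(K\delta)}\le2$. The same holds for any partial sum of the vectors $\pm X_C$. For large $d$, it follows that $\mathbb E_*e^{3K_4d|X|^2}\le2$ and, by Jensen's inequality, $\mathbb E_*e^\Psi\ge1/2$. By Cauchy–Schwarz, the tilted second and sixth moments of $|X|$ are at most $K\delta$ and $K$.

Let $P$ be a homogeneous cubic polynomial. The function $\Phi=Pe^\Psi$ is odd, so

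$$2\,\mathbb E_*\Phi(X)=\mathbb E_*\Phi(X)-\mathbb E_*\Phi(-X).$$

Following Lindeberg, replace $X_C$ by $-X_C$ one component at a time. The two vectors have the same first two moments. Within distance one of a point $v$, the third derivatives of $\Phi$ are $O(e^{3K_4d|v|^2})$. Taylor's theorem therefore bounds the difference by $O(n^{-3/2}\sum_C\|C\|^3)=O(n^{-1/2})$.

It remains to average over orbits and return to $T$. The conditional mean of $T^1-T^\bullet$ given $z^1$ is $\frac23\tilde T(z^1)$, so Jensen's inequality gives the first two bounds of Lemma 2. The third moment tensor of $T^1-T^\bullet$ is $\frac29\langle\tilde T^{\otimes3}\rangle_s$, which gives the last. ∎

## D Proof of Lemma 3

**Derivatives.** Put $f=\log p_\theta(G,z)$. On $U$, the function $f$ and its first three derivatives agree with those of $Q(\theta;N(z),E(z))$ up to $O(1)$. In particular, these derivatives are $O(n)$.

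We have $\nabla^2\ell=\langle\nabla^2f\rangle_1+\operatorname{Cov}_1(\nabla f)$. By (11), $\nabla^2f\preceq-(n/K)\mathrm{Id}$ on $\mathcal N$. Since $\nabla Q$ is $Kd$-Lipschitz in the counts, Lemma 2 bounds the covariance by $Kd^2e^{-d/K}n+O(1)$. This proves strong concavity.

The third derivative of $\ell$ consists of $\langle\nabla^3f\rangle_1$, covariances of $\nabla^2f$ with $\nabla f$, and the third central moment of $\nabla f$. Each derivative of $f$ is an affine function of $\tilde T$ with bounded slope, plus $O(1+|\tilde T|^2/n)$. By Lemma 2, all these terms are $O(n)$.

**The score.** Let $L'$ be the analogue of $L$ with radius $\varepsilon n/2$. Lemmas 9 and 10 give $L'\ge L/2$ on $U$, w.h.p.

Write $z\approx z'$ if the two labelings differ at no more than $\varepsilon n/2$ vertices. If $z\approx Z$, then $\mathcal N$ contains every $z'\approx z$. So for any nonrandom $\theta$, the unconditional expectation satisfies

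$$\mathbb E\frac{L'(\theta)}{L(\theta_0)}\le\sum_{G,z}p_\theta(G,z)\frac{\sum_{Z\approx z}p_{\theta_0}(G,Z)}{\sum_{z'\approx z}p_{\theta_0}(G,z')}=1.$$

Apply this at $\theta_0\pm v/\sqrt n$ for each coordinate vector $v$. Since $\nabla^2\ell=O(n)$, we get $\nabla\ell(\theta_0)=O_P(\sqrt n)$. Strong concavity then gives $\sup_U\ell\le\ell(\theta_0)+O_P(1)$.

**Parameters outside $U$.** For $z\in\mathcal N$, the unrestricted complete-data maximizer $(\hat\pi,\hat B)$ is within $K\varepsilon$ of $\theta_0$. The shortfall of $f$ from its maximum is

$$n\,\mathrm{KL}(\hat\pi\,\|\,\pi)+\sum_{i<j}\mathrm{KL}\big(\mathrm{Ber}(d\hat B_{z_iz_j}/n)\,\|\,\mathrm{Ber}(dB_{z_iz_j}/n)\big).$$

The first term is at most $K\varepsilon^2n$ at $\pi^0$, and at least $r^2n/K$ if $|\pi-\pi^0|_\infty>r$. The second obeys the same bounds in $B$, with $nd$ in place of $n$.

For $\theta\notin U$, replace whichever of $\pi$ and $B$ is out of range by its true value. For small $\varepsilon$, this raises $f$ by at least $n/K$ for all $z\in\mathcal N$. Hence, w.h.p., $L(\theta)\le e^{-n/K}L(\theta_0)$ for all $\theta\notin U$.

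**Distant labelings.** Call $z$ *distant* if none of its relabelings is in $\mathcal N$. Then some class of $z$ contains at least $\varepsilon n/k^2$ vertices from each of two true classes $a\ne a'$. Otherwise, the intersections of that size would define a bijection between the classes with at most $\varepsilon n$ errors.

Choose $b$ with $B^0_{ab}\ne B^0_{a'b}$, and a class of $z$ that holds at least a $1/k$ share of true class $b$. Between the chosen groups, the fitted edge probabilities $P_{ij}$ are constant, while the true ones $P^0_{ij}$ take two different values. Thus, for every $B$,

$$\mathbb E\Big[\Big(\frac{p_B(G\mid z)}{p_{B^0}(G\mid Z)}\Big)^{1/2}\,\Big|\,Z\Big]\le\exp\Big\{-\frac12\sum_{i<j}\Big(\sqrt{P_{ij}}-\sqrt{P^0_{ij}}\Big)^2\Big\}\le e^{-\varepsilon nd/K}.$$

Given $z$, the maximizing $B$ takes at most $n^{2k^2}$ possible values. Take a union bound over these values and the $k^n$ labelings, and use $p_{B^0}(G\mid Z)\le e^{Kn}L(\theta_0)$. For large $d$, w.h.p. the distant labelings contribute at most $e^{-n}L(\theta_0)$ to $p_\theta(G)$, for all $\theta$ at once.

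The relabelings of $\mathcal N$ are disjoint. So the remaining labelings contribute $\sum_\sigma L(\sigma\theta)$, where $\sigma$ ranges over permutations of the classes. Parts 2 and 3 now follow from Assumption 1.2. ∎

## E Proof of Theorem 4

All bounds in the first three steps are uniform over $\theta\in U$ and $\phi$. Write $\hat T(x)$ and $\hat T^\theta$ for the values of $T$ computed from the beliefs $m(x)$ and $m^\theta$.

**Step 1: non-edges.** Put $b(s)=\langle T\rangle_s-\langle T\rangle_1$. Then

$$b'(s)=-\frac1{2n}\operatorname{Cov}_s\big(T,(N-\bar N)^\top J(N-\bar N)\big).$$

Split $N-\bar N$ into $N-\langle N\rangle_s$ and the $N$-coordinates of $b(s)$. Lemma 2 gives $|b'(s)|=O(1+|b(s)|)$. Since $b(1)=0$, Grönwall's inequality yields $\langle T\rangle_1-\langle T\rangle_0=O(1)$.

**Step 2: cycles.** For a vertex $v$, let $r_v\le R$ be the largest radius at which its ball $\Lambda$ induces a tree. If $r_v=0$, then $v$ lies on a triangle. The sum of $1+\deg v$ over such vertices has bounded expectation, so they contribute $O_P(1)$.

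Suppose that $r_v\ge1$, and let $F$ be $\{v\}$ or an edge at $v$. Draw $z\sim\nu_0$ and $z'\sim\nu^\Lambda$ independently, and form $D$ as in Lemma 10. At most one component $C$ of $D$ meets $F$. If none does, put $C=\emptyset$.

Consider the event that $|D|\le\varepsilon n$ and $C$ lies within distance $r_v-1$ of $v$. On this event, swap $z$ and $z'$ on $C$. The swap preserves $D$ and both supports. It also preserves the product weight, because the two measures have the same interactions at $C$ and both draws equal $Z$ on its outer boundary. It exchanges $z_F$ and $z'_F$.

The total variation distance between the two marginals on $F$ is therefore at most the probability of the complementary event. By Lemmas 9 and 10, this is at most

$$O(n^{-10})+\sum_{C\cap F\ne\emptyset,\ |C|\ge r_v}(3k)^{|C|}w(C),$$

where $C$ ranges over small connected sets.

Every $C$ in this sum is exposed. This is clear if $r_v=R$. If $r_v<R$, then $v$ lies in a connected subgraph with a cycle and at most $2r_v+3$ vertices. Attaching $C$ gives at most $6|C|$ vertices.

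A given $C$ occurs for at most $2\|C\|\le Ke^{\beta\|C\|}$ pairs $(v,F)$. Summing over these pairs and using (6),

$$|\langle T\rangle_0-\hat T(\bar x)|\le K\,\Xi+O_P(1)=O_P(1).$$

**Step 3: the field.** BP at $\theta$ converges to the beliefs of $x(\theta,\hat N^\theta/n)$. By (3), this pair is within $Kd|\bar N-\hat N^\theta|/n+O(1/n)$ of $\bar x$. Together with (16), Steps 1 and 2 give

$$|\langle T\rangle_1-\hat T^\theta|\le O_P(1)+Kd\delta\,|\langle T\rangle_1-\hat T^\theta|.$$

Since $Kd\delta\le1/2$, the left side is $O_P(1)$.

Choose $\phi_i(a)=\operatorname{sign}(\mu_\theta(z_i=a)-m_i^\theta(a))$. This bounds the total error of the vertex beliefs, relative to $\mu_\theta$, by $O_P(1)$.

The only nonlinear dependence of $\nabla Q$ on the counts is through $NN^\top/n$. So Lemma 2 gives $\nabla\ell=\nabla Q(\theta;\langle N\rangle_1,\langle E\rangle_1)+O(1)$. By (2),

$$\sup_{\theta\in U}|\nabla\ell(\theta)-\nabla M_n(\theta)|=O_P(1).\tag{17}$$

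**Step 4: the full likelihood.** Since $\nabla\ell=O(n)$, we can fix $U_0$ so small that the remainder in Lemma 3.2 is at most $e^{-n/K}L(\theta)$ on $U_0$. There the aligned posterior is exponentially close to $\mu_\theta$. Since $\nabla f=O(n)$ for every labeling, the gradients of $\log p_\theta(G)$ and $\ell$ along $\Theta$ are exponentially close as well. ∎

## F Proof of Theorem 5 and Corollary 7

All derivatives in this section are along $\Theta$.

**Comparison with maximum likelihood.** Let $\theta^*$ maximize $\ell$ on $U\cap\Theta$. By Lemma 3, $\theta^*-\theta_0=O_P(n^{-1/2})$, so $\nabla\ell(\theta^*)=0$ w.h.p. Parts 2 and 3 of that lemma show that $\hat\theta^{\rm ML}\in U$ and that $\ell(\theta^*)-\ell(\hat\theta^{\rm ML})$ is exponentially small. By strong concavity, so is $|\hat\theta^{\rm ML}-\theta^*|$.

At the BP-EM fixed point, the M-step and (2) give $\nabla M_n(\hat\theta^{\rm BP})=0$. By (17) and strong concavity, $\hat\theta^{\rm BP}-\theta^*=O_P(1/n)$. This proves part 1.

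**The information matrix.** Fix $\theta\in U\cap\Theta$. Run BP from the state $u_{i\to j}=\eta_{\cdot Z_i}$, $q=\pi^0$, which lies in $\mathcal X$. After $s$ sweeps, the counts are within $Kn\gamma_0^s$ of $(\hat N^\theta,\hat E^\theta)$.

For fixed $s$, each belief depends only on a labeled neighborhood of bounded radius and, continuously, on the earlier values of $q$. The empirical law of such neighborhoods converges in probability to that of a multitype Poisson branching process (van der Hofstad, 2024, Chapter 3). Also, $\sum_i(\deg i)^2=O_P(n)$. By induction on $s$, the counts divided by $n$ converge in probability to constants.

Let $s\to\infty$ and use (2) and (17). It follows that $\nabla\ell(\theta)/n$ converges in probability to a constant, for each $\theta$. Because $\nabla^3\ell=O(n)$, difference quotients of step $\tau$ approximate $\nabla^2\ell(\theta_0)/n$ within $O(\tau)$. Hence $-\nabla^2\ell(\theta_0)/n$ converges in probability to a constant matrix $I$. It is positive definite by Lemma 3.

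**Normality.** Put $\Delta_n=\nabla\ell(\theta_0)/\sqrt n$, which is tight. Taylor's theorem and Lemma 3 give the expansion in part 2. They also give $\sqrt n(\theta^*-\theta_0)=I^{-1}\Delta_n+o_P(1)$.

The complete-data likelihood ratio at $\theta_0+v/\sqrt n$ has mean one. Its second moment is at most $(1+O(n^{-1}))^n(1+O(n^{-2}))^{n^2}=O(1)$. The observed likelihood ratio is its conditional expectation, so these ratios are uniformly integrable.

Every subsequential limit $\Delta$ of $\Delta_n$ therefore satisfies $\mathbb E\,e^{v^\top\Delta}=e^{v^\top Iv/2}$ for all $v$. Thus $\Delta_n\Rightarrow\mathrm N(0,I)$, which completes parts 2 and 3.

**The posterior.** Strong concavity gives $L(\theta)\le L(\theta^*)e^{-n|\theta-\theta^*|^2/K}$ on $U\cap\Theta$. Since $\nabla^2\ell=O(n)$, the integral of $p(\theta)L(\theta)$ is at least a constant times $n^{-\dim\Theta/2}L(\theta^*)$.

With Lemma 3, this shows that the relabeled exact posterior puts mass $O(n^{-1})$ outside the ball in Corollary 7, w.h.p. Inside the ball it has Gaussian tails on the scale $n^{-1/2}$. Taylor's theorem and dominated convergence give the normal limit.

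By Theorem 4, the log ratio of the Bethe and exact densities on the ball is a constant plus a term bounded by $O_P(1)\,|\theta-\theta^*|$. Integrating against the Gaussian tails bounds their total variation distance by $O_P(n^{-1/2})$. ∎
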